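# The Critical Penalty Growth Factor of an Augmented Lagrangian Method with the Exponential Penalty Function

Claude

*Autonomous unpublished manuscript*

**Abstract** The safeguarded exponential Augmented Lagrangian method increases its penalty parameter by a factor $\gamma>1$, usually regarded as arbitrary. We show that, without strict complementarity, the value of $\gamma$ decides local convergence. Consider a solution satisfying the second-order sufficient condition with a unique multiplier, and let $\Gamma$ be the best Cauchy–Schwarz constant of the Hessian of the Lagrangian on the critical cone. If the penalty starts large and is multiplied by $\gamma>\Gamma$ at every iteration, the method converges locally. If $\gamma<\Gamma$, it is locally unstable when the subproblems are minimized exactly over a ball. With such minimization and no constraint qualification, $\gamma>\Gamma+\sqrt{\Gamma^2-1}$ suffices, and this constant cannot be lowered. Under an additional nonsingularity assumption, the first result extends to the adaptive penalty rule, provided that its test parameter is small or $\gamma$ is large.

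**Keywords** Nonlinear programming · Augmented Lagrangian methods · Exponential penalty function · Local convergence · Strict complementarity

**Mathematics Subject Classification** 65K05 · 90C30 · 90C26

## 1 Introduction

Augmented Lagrangian methods replace a constrained problem by a sequence of unconstrained ones. The exponential penalty function [2,3] is attractive because it makes these subproblems as smooth as the data. Echebest, Sánchez and Schuverdt [1] studied a safeguarded method of this type for nonconvex problems. Its multipliers are projected onto a box with lower bound zero, and its penalty parameter is multiplied by an arbitrary $\gamma>1$ whenever a progress test fails. They proved that feasible limit points satisfying a weak constraint qualification are Karush–Kuhn–Tucker (KKT) points. They also bounded the penalty parameters under linear independence, second-order sufficiency and strict complementarity.

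Much less is needed for the quadratic penalty. Birgin, Fernández and Martínez [4] bounded the penalty parameters using a unique multiplier and the second-order sufficient condition. Fernández and Solodov [5] obtained local convergence, with a large fixed penalty, from the second-order condition alone; see also [6]. The value of $\gamma$ plays no role in those results. For the exponential penalty, the local analyses of nonconvex problems known to us, such as [1,7], assume linear independence and strict complementarity. The theories in [8–10] cover broad classes of penalties, but concern global convergence and duality.

We ask whether every $\gamma>1$ is admissible for the exponential method under the hypotheses of [4] or [5]. The answer is negative, and it is governed by
$$\Gamma=\max_{u,v\in C\setminus\{0\}}\frac{u^THv}{\sqrt{u^THu}\,\sqrt{v^THv}},$$
where $H$ is the Hessian of the Lagrangian and $C$ is the critical cone. Second-order sufficiency makes $\Gamma$ finite. It equals one under strict complementarity, but in general it can be arbitrarily large. Assuming second-order sufficiency and a large initial penalty, we prove the following.

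- With a unique multiplier and an increase at every iteration, $\gamma>\Gamma$ gives local convergence for any choice of nearby approximate stationary points (Theorem 3.1).
- With a unique multiplier, $\Gamma>1$ and exact minimization over a ball, there are open sets of initial multipliers, arbitrarily near the true one, on which this bound is attained. The iterates move away from the solution if $\gamma<\Gamma$. If $\gamma>\Gamma$ and the penalty always increases, their rate is exactly $\Gamma/\gamma$ (Theorem 3.2).
- With a unique multiplier, nonsingular reduced Hessians and suitable tolerances, the adaptive rule of [1] converges locally if $\gamma>\Gamma$ and its test is strict enough, or if $\gamma$ is large (Theorem 3.3).
- With no constraint qualification, exact minimization over a ball and an increase at every iteration, $\gamma>\Gamma+\sqrt{\Gamma^2-1}$ gives convergence. This constant is best possible (Theorem 3.4 and Example 4.3).

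The penalty-weighted sums of iterates and the entropy inequality used below come from the convex theory [3]. The number $\Gamma$ is an analogue of a cone-constrained singular value [11,12], normalized by a possibly indefinite form. Alternating maximization, which appears in Lemma 2.1, is a familiar device for such quantities. To our knowledge, its connection with multiplier methods is new.

Section 2 presents the method and the properties of $\Gamma$. Section 3 contains the convergence and instability results, and Section 4 gives three examples. Sections 5 and 6 contain open questions and conclusions.

## 2 The Exponential Augmented Lagrangian Method and the Critical Factor

The norm $\|\cdot\|$ is Euclidean, $[\cdot]_+$ is the positive part, and vector inequalities are componentwise. For $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^p$, consider
$$\min f(x)\quad\text{subject to}\quad g(x)\le0.\tag{1}$$
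The Lagrangian is $l(x,\mu)=f(x)+\mu^Tg(x)$, and the Augmented Lagrangian is
$$L(x,\mu,\rho)=f(x)+\sum_{i=1}^p\frac{\mu_i}{\rho}\left(e^{\rho g_i(x)}-1\right).$$

**Algorithm 2.1** [1] Take $\gamma>1$, $0\le\tau<1$, $\rho_1\ge3$, a safeguard $m\in\mathbb R^p$, multipliers $0<\bar\mu^1\le m$, any $\sigma^0\in\mathbb R^p$, and tolerances $\varepsilon_k\to0$. For $k=1,2,\dots$:

*Step 1.* Find $x^k$ such that
$$\|\nabla_xL(x^k,\bar\mu^k,\rho_k)\|_\infty\le\varepsilon_k.\tag{2}$$

*Step 2.* Set
$$\mu_i^{k+1}=\bar\mu_i^ke^{\rho_kg_i(x^k)},\qquad\bar\mu_i^{k+1}=\min\{\mu_i^{k+1},m_i\},\qquad\sigma^k=\frac{\mu^{k+1}-\bar\mu^k}{\rho_k}.$$

*Step 3.* Set $\rho_{k+1}=\rho_k$ if $\|\sigma^k\|_\infty\le\tau\|\sigma^{k-1}\|_\infty$, and $\rho_{k+1}=\gamma\rho_k$ otherwise.

We call Step 3 the *adaptive rule*. The *geometric rule* always takes $\rho_{k+1}=\gamma\rho_k$. It is the case $\tau=0$ as long as $\sigma^k\ne0$.

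**Assumption 1** The pair $(x^*,\mu^*)$ satisfies the KKT conditions, $\mu_i^*<m_i$ for all $i$, and $f,g$ are twice continuously differentiable near $x^*$.

Let $A$ be the active set at $x^*$, $I_+=\{i\in A:\mu_i^*>0\}$ and $I_0=A\setminus I_+$. Let $G$ have rows $\nabla g_i(x^*)^T$, $i\in A$, and let $G_I$ consist of the rows in $I$. Put $H=\nabla^2_{xx}l(x^*,\mu^*)$, $q(d)=d^THd$ and
$$C=\{d:Gd\le0,\ \nabla f(x^*)^Td\le0\}=\{d:G_{I_+}d=0,\ G_{I_0}d\le0\}.$$

**Assumption 2** $q(d)>0$ for all $d\in C\setminus\{0\}$.

Both assumptions are in force from now on. In proofs we normalize $x^*=0$ and $f(x^*)=0$.

On $C$, the function $N(u)=\sqrt{q(u)}$ is comparable to $\|u\|$. It is Lipschitz there, because $N(u)-N(v)=(u-v)^TH(u+v)/(N(u)+N(v))$. For $u,v\in C\setminus\{0\}$ define
$$c(u,v)=\frac{u^THv}{N(u)N(v)},\qquad\phi(u)=\max_{v\in C\setminus\{0\}}c(u,v),\qquad T(u)=\operatorname*{argmin}_{v\in C}\,q(v-u).$$
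The function $\phi$ is continuous, invariant under positive scaling, and at least one. We have $\Gamma=\max\phi$, with the convention $\Gamma=1$ if $C=\{0\}$.

**Lemma 2.1**

1. *$\Gamma=1$ if and only if $q\ge0$ on the linear span of $C$.*
2. *If $u\in C\setminus\{0\}$ and $v\in T(u)$, then $N(v)=\phi(u)N(u)$, $q(v-u)=(1-\phi(u)^2)N(u)^2$ and $\phi(v)\ge\phi(u)$.*
3. *The set $\mathcal E$ of values $\phi(u)$ such that $\phi(v)=\phi(u)$ for some $v\in T(u)$ is finite.*

*Proof* Writing $c=c(u,v)$, we have
$$q(v-u)=(N(v)-cN(u))^2+(1-c^2)N(u)^2.\tag{3}$$
Also $c\ge-1$, since $u/N(u)+v/N(v)\in C$. Item 1 follows from (3) and the usual Cauchy–Schwarz inequality.

By (3), the minimizers of $q(\cdot-u)$ on $C$ are the $v$ with $c=\phi(u)$ and $N(v)=cN(u)$. The point $v=0$ is not one, since $q(u)>0$. Then $\phi(v)\ge c(v,u)=\phi(u)$, which proves item 2.

For item 3, let $c=\phi(u)=\phi(v)=c(u,v)$ and rescale so that $N(u)=N(v)=1$. Let $F,F'$ be the faces of $C$ containing $u,v$ in their relative interiors. Each of $u,v$ maximizes $c(\cdot,\cdot)$ when the other is fixed. Hence
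$$v^THu'+u^THv'=c\,(u^THu'+v^THv')\qquad(u'\in\operatorname{span}F,\ v'\in\operatorname{span}F').$$
The left side is symmetric in the pairs $(u,v)$ and $(u',v')$. Thus two such pairs with the same faces and different values of $c$ are orthogonal for the form $H\oplus H$. That form equals $2$ on each pair, so pairs with distinct values are linearly independent. There are therefore at most $2n$ values for each choice of $F,F'$. □

Let $B_r$ be the closed ball of radius $r$ about $x^*$. By Assumption 2, we can fix $R>0$ such that $x^*$ is the only solution of (1) restricted to $B_R$, the data are $C^2$ near $B_R$, and the inactive constraints are negative on $B_R$. A *minimizing run* is one in which Step 1 returns a minimizer of $L(\cdot,\bar\mu^k,\rho_k)$ over $B_R$.

Define
$$y_i^k=\log(m_i/\bar\mu_i^k)\ge0\quad(i\in A),\qquad\Delta=\frac{\|y^1\|+\log\rho_1}{\rho_1}.$$
For any fixed $\bar\mu^1>0$, the number $\Delta$ is small when $\rho_1$ is large. Since $\bar\mu_i^ke^{\rho_kg_i}=m_ie^{\rho_k(g_i-y_i^k/\rho_k)}$, a small multiplier relaxes its constraint by $y_i^k/\rho_k$. The issue is whether $y^k$ can outgrow $\rho_k$.

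**Proposition 2.1** *For each $r\in(0,R]$ there is $\delta_r>0$ with the following property. If $\|y^k\|+1\le\delta_r\rho_k$, every $x\in B_R$ with $L(x,\bar\mu^k,\rho_k)\le f(x^*)$ satisfies $\|x-x^*\|<r$. In particular, all minimizers over $B_R$ are stationary points in $B_r$.*

*Proof* There is $\alpha>0$ such that, whenever $r\le\|x\|\le R$, either $f(x)\ge2\alpha$ or $g_i(x)\ge2\alpha$ for some $i\in A$. Suppose $\|y^k\|\le\alpha\rho_k$. In the first case, $L\ge2\alpha-\|m\|_1/\rho_k$. In the second,
$$L\ge\min_{B_R}f+(m_ie^{\alpha\rho_k}-\|m\|_1)/\rho_k.$$
Both bounds are positive for large $\rho_k$, whereas $L(0,\bar\mu^k,\rho_k)\le0$. □

## 3 Growth of the Penalty Parameters

The first three theorems use the multiplier hypothesis of [4].

**Assumption 3** The multiplier $\mu^*$ at $x^*$ is unique.

We need two classical error bounds.

- Hoffman's bound [13]: the distance to the solution set of a fixed consistent system of linear equations and inequalities is at most a constant times the violation of the system.
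- Under Assumption 3, the system $g_i(x)=s_i$ $(i\in I_+)$, $g_i(x)\le s_i$ $(i\in I_0)$ satisfies the Mangasarian–Fromovitz condition at $x^*$ for $s=0$ [14]. By Robinson's theorem [15], the distance from $x$ to its solution set is at most a constant times its violation at $x$, uniformly for $(x,s)$ near $(x^*,0)$.

Choose $z^1\in C$, with $z^1=0$ unless stated otherwise. With $P_C$ the Euclidean projection, define
$$d^k=\rho_k(x^k-x^*),\qquad z^{k+1}=z^k+d^k,\qquad u^k=P_C(z^k),$$
$$t_k=N(u^k),\qquad w^k=y^k+Gz^k,\qquad b_k=\log\rho_k+\rho_k\varepsilon_k.$$
When discussing one iteration we omit $k$ and write a superscript $+$ for $k+1$. Constants in $O(\cdot)$ depend only on the problem, on $m$ and on parameters already fixed. They do not depend on the run or on the small radius $r$. The symbol $\omega\ge r$ denotes a quantity that depends only on $r$ and tends to zero with it.

If $\bar\mu\ge\mu^*/2$, then $Gz=w-y$ with $y\ge0$ and $y_{I_+}=O(1)$. Hoffman's bound gives
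$$\|z-u\|=O(\|w\|+1),\qquad\|y\|=O(t+\|w\|+1).\tag{4}$$
These bounds also hold if $z\in C$. We call an iteration *$r$-local* if (2) holds, $\max\{\|x-x^*\|,\varepsilon,1/\rho\}\le r$, and either $z\in C$ or $\bar\mu\ge\mu^*/2$.

**Lemma 3.1** *Suppose that Assumptions 1–3 hold, and let $\theta>\Gamma$. There are $K\ge1$ and $r>0$ such that, with $V=t+K\|w\|$, every $r$-local iteration satisfies:*

1. *$\bar\mu^+=\mu^+\ge\mu^*/2$ and $\|w^+-w\|=O(\|d\|^2/\rho)$;*
2. *$\|d\|+\rho\|\mu^+-\mu^*\|=O(V+b)$;*
3. *$V^+\le\theta V+O(b)$.*

*Proof* Put $\nu=\rho(\mu^+-\mu^*)_A$ and $\xi=\rho(\varepsilon+\sum_{i\notin A}\mu_i^+)$. The inactive multipliers are exponentially small in $\rho$, so $\xi=O(b)$ and $\xi/\rho=O(r)$.

Condition (2) says that $\|\nabla_xl(x,\mu^+)\|_\infty\le\varepsilon$. Applying Hoffman's bound to the multiplier set, which is a single point, gives
$$\|\mu_A^+-\mu_A^*\|=O\big(\|x\|(1+\|\mu_A^+\|)+\xi/\rho\big).$$
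For small $r$, this estimate and the expansion of $\nabla_xl(x,\mu^+)$ yield
$$\|\nu\|=O(\|d\|+\xi),\qquad Hd+G^T\nu=O(\omega\|d\|+\xi).\tag{5}$$
In particular $\mu^+=\mu^*+O(r)$, so the safeguard is inactive and $y^+=y-\rho g_A(x)$. Item 1 follows, and (4) holds at both $k$ and $k+1$.

Set $h=\|w\|+b\ge1$ and $S=t+t^++h$. By (4) and item 1, $d=u^+-u+O(h+r\|d\|)$. Hence $\|d\|+\|\nu\|=O(S)$, and $w^+$, $z-u$ and $z^+-u^+$ are all $O(h+rS)$.

For $i\in I_+$ we have $y_i^+=O(1)$. For $i\in I_0$,
$$\nu_iy_i^+=\nu_i\log(\rho m_i/\nu_i)\le\nu_i\log(\rho m_i)+1.$$
Thus $\nu^Ty^+\le O(hS)$. Multiplying the second relation in (5) by $z^+$ and using $Gz^+=w^+-y^+$, we obtain
$$(u^+)^TH(u^+-u)=\nu^T(y^+-w^+)+O(hS+\omega S^2)\le O(hS+\omega S^2).$$
By the definition of $\Gamma$,
$$(t^+)^2\le\Gamma tt^++O(hS+\omega S^2).$$

Fix $\theta'\in(\Gamma,\theta)$. If $t^+>\max\{\theta't,h\}$, then $S\le3t^+$ and $(1-\Gamma/\theta')t^+\le O(h+\omega t^+)$. For small $r$ we conclude that, in every case, $t^+\le\theta't+K'h$, with $K'$ independent of $r$. Thus $S=O(t+h)$, which gives item 2.

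Finally, take $K=1+K'/(\theta'-1)$. Then $V^+\le\theta'V+K'b+O(r(V+b))$, and item 3 follows on reducing $r$. □

**Theorem 3.1** *Suppose that Assumptions 1–3 hold, that the geometric rule is used, and that $\Gamma<\theta<\gamma$. There are $r,\delta,M>0$ with the following property. Let $\Delta\le\delta$ and $\sup_k\varepsilon_k\le\delta$, and let Step 1 choose a point of $B_r$ satisfying (2) whenever one exists. Then such a point always exists, every minimizer over $B_R$ is one, and*
$$\|x^k-x^*\|+\|\mu^{k+1}-\mu^*\|\le M\Big[(\theta/\gamma)^k\Delta+\sum_{j=1}^k(\theta/\gamma)^{k-j}\varepsilon_j\Big].$$
*In particular, $(x^k,\mu^{k+1})\to(x^*,\mu^*)$.*

*Proof* Take $r\le R$ from Lemma 3.1. If the iterations before $k$ are $r$-local, then item 3 and $\sum_j\theta^{-j}\log\rho_j=O(\log\rho_1)$ give
$$V_k=O\Big(\theta^k(V_1+\log\rho_1)+\sum_{j<k}\theta^{k-j}\rho_j\varepsilon_j\Big).\tag{6}$$
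Here $V_1=O(\|y^1\|)$, so (4) gives $(\|y^k\|+1)/\rho_k=O(\delta)$. For small $\delta$, Proposition 2.1 supplies the required points, and iteration $k$ is $r$-local too. The estimate follows from (6) and item 2 of the lemma. □

The next lemma shows that a minimizing run performs, asymptotically, the iteration $u^+\in T(u)$.

**Lemma 3.2** *Suppose that Assumptions 1–3 hold. Consider a sequence of iterations, from one or several minimizing runs, with*
$$\bar\mu\ge\mu^*/2,\qquad t/\rho\to0,\qquad(\|w\|+\log\rho)/t\to0.$$
*Then $x\to x^*$, and eventually (2) holds with $\varepsilon=0$. The pairs $(u,u^+)/t$ are bounded. Along any subsequence on which they converge to $(\hat u,\hat v)$, we have $d/t\to\hat v-\hat u$ and $\hat v\in T(\hat u)$.*

*Proof* By (4), $z=u+o(t)$ and $y=-Gu+o(t)=o(\rho)$. Proposition 2.1 gives the first assertion. Lemma 3.1 then gives $\|d\|+t^+=O(t)$ and $w^+=o(t)$, so $u^+=u+d+o(t)$. It remains to prove $\hat v\in T(\hat u)$.

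Fix $v\in C$ and put $\hat x=t(v-\hat u)/\rho$. Then $\rho g_A(\hat x)=tGv+y+o(t)$. For $i\in I_+$, both $y_i$ and $\rho g_i(x)=y_i-y_i^+$ are bounded. Therefore $\hat x$ violates the system
$$g_i(x')=g_i(x)\quad(i\in I_+),\qquad g_i(x')\le(y_i-\log\rho)/\rho\quad(i\in I_0)$$
by $o(t/\rho)$. Robinson's theorem provides a solution $x'=\hat x+o(t/\rho)$.

Compare $L$ at $x$ and $x'$. The terms indexed by $I_+$ coincide. Each other term $\rho^{-1}\bar\mu_ie^{\rho g_i}$ is nonnegative at $x$ and is $O(\rho^{-2})$ at $x'$. Minimality gives $f(x)\le f(x')+O(\rho^{-2})$, and hence
$$l(x,\mu^*)\le l(x',\mu^*)+O(\rho^{-2}).$$
Multiplying by $2\rho^2/t^2$ and passing to the limit yields $q(\hat v-\hat u)\le q(v-\hat u)$. □

**Theorem 3.2** *Suppose that Assumptions 1–3 hold and $\Gamma>1$. Fix $\gamma>1$, $\gamma\ne\Gamma$. There are $r>0$ and, for all large $\rho_1$, nonempty open sets $U(\rho_1)$ of initial multipliers on which $\bar\mu^1\to\mu^*$ and $\Delta\to0$ uniformly as $\rho_1\to\infty$, such that every minimizing run with $\bar\mu^1\in U(\rho_1)$ satisfies:*

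1. *if $\gamma<\Gamma$, then, for either rule and any $\tau$, $\max_ig_i(x^k)\ge r$ for some $k$;*
2. *if $\gamma>\Gamma$ and the geometric rule is used, then $\lim_k\|x^k-x^*\|^{1/k}=\Gamma/\gamma$.*

By Proposition 2.1, $x^1\to x^*$ as $\rho_1\to\infty$, while $r$ stays fixed. Item 1 is therefore an instability statement.

*Proof* Choose $1<\beta_0<\beta<\Gamma$ with $[\beta,\Gamma)\cap\mathcal E=\emptyset$, and with $\beta_0>\gamma$ in item 1. We claim that, for some $\eta\in(0,1)$, the conditions
$$\bar\mu\ge\mu^*/2,\qquad\phi(u)\ge\beta,\qquad\|w\|+\log\rho\le\eta t,\qquad t\le\eta\rho\tag{7}$$
imply that Lemma 3.1 applies with $\varepsilon=0$ (and, say, $\theta=\Gamma+1$), and that
$$\phi(u^+)\ge\beta,\qquad t^+\ge\beta_0t,\qquad\rho\max_{i\in A}g_i(x)\ge\eta t.\tag{8}$$

Otherwise, take counterexamples with $\eta\to0$ and apply Lemma 3.2. By Lemma 2.1, $N(\hat v)=\phi(\hat u)\ge\beta>\beta_0$. Also $\phi(\hat v)>\beta$, since $\phi(\hat v)=\beta$ would put $\beta$ in $\mathcal E$. Finally, $q(\hat v-\hat u)<0$, so $\hat v-\hat u\notin C$. As $G_{I_+}(\hat v-\hat u)=0$, some component of $G(\hat v-\hat u)=\lim\rho g_A(x)/t$ is positive. Thus (8) eventually holds, a contradiction.

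Under (7), Lemma 3.1 gives $\|d\|+t^+=O(t)$ and $\|w^+\|\le\|w\|+O(t^2/\rho)$. Hence there are $\delta\in(0,\eta]$ and $\bar t$ such that, if also $\bar t\le t\le\delta\rho$, then
$$\|w^+\|+\log\rho^+\le\eta t+O(\delta t)+\log\gamma\le\eta\beta_0t\le\eta t^+.$$
Consequently, if (7) and $t\ge\bar t$ hold initially, they persist as long as $t_k\le\delta\rho_k$.

Choose $\bar u\in C$ with $N(\bar u)=1$ and $\phi(\bar u)=\Gamma$. For a constant $\kappa>0$, set $z^1=\kappa(\log\rho_1)\bar u$ and define $U(\rho_1)$ by
$$1<(\bar\mu_i^1-\mu_i^*)\rho_1^{1-\kappa(G\bar u)_i}<2\quad(i\in A),\qquad0<\bar\mu_i^1<1/\rho_1\quad(i\notin A).$$
On this set $\|w^1\|=O(\log\rho_1)$, with a constant independent of $\kappa$, while $t_1=\kappa\log\rho_1$. Fix $\kappa$ large. For all large $\rho_1$, conditions (7) and $\bar t\le t_1\le\delta\rho_1$ hold. The asserted limits for $\bar\mu^1$ and $\Delta$ follow from $G\bar u\le0$ and $\|y^1\|=O(\log\rho_1)$.

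*Item 1.* The ratio $t_k/\rho_k$ is multiplied by at least $\beta_0/\gamma>1$ at each step until it exceeds $\delta$. Let $k$ be the first index with $t_{k+1}>\delta\rho_{k+1}$. By (8),
$$\max_ig_i(x^k)\ge\eta t_k/\rho_k\ge\eta\delta\,t_k/t_{k+1}.$$
The last expression has a positive lower bound independent of the run, since $t_{k+1}=O(t_k)$.

*Item 2.* The proof of Theorem 3.1 applies with the present $z^1$, because $V_1=O(\log\rho_1)$. For large $\rho_1$, (6) gives $t_k\le\delta\rho_k$ for all $k$, and $t_k/\rho_k\to0$. The ratios $\zeta_k=(\|w^k\|+\log\rho_k)/t_k$ satisfy $\zeta_{k+1}\le(\zeta_k+o(1))/\beta_0$, so they tend to zero. Lemma 3.2 therefore applies along the run.

Let $\ell=\liminf\phi(u^k)\ge\beta$. Take a subsequence on which $\phi(u^{k+1})\to\ell$ and $(u^k,u^{k+1})/t_k\to(\hat u,\hat v)$. Then $\ell\le\phi(\hat u)\le\phi(\hat v)=\ell$, so $\ell\in\mathcal E$ and $\ell=\Gamma$. Lemmas 2.1 and 3.2 now give $t_{k+1}/t_k\to\Gamma$. By (8) and Lemma 3.1, $\|d^k\|$ is comparable to $t_k$, and the rate follows. □

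The adaptive rule may withhold an increase while $y^k$ is still growing. To control these iterations we add the following condition, which holds in particular if $q$ is positive definite on $\ker G_{I_+}$.

**Assumption 4** For each $I$ with $I_+\subset I\subset A$, the conditions $G_Id=0$ and $Hd\in\operatorname{range}G_I^T$ imply $d=0$.

**Theorem 3.3** *Suppose that Assumptions 1–4 hold, and use the adaptive rule with $\varepsilon_k=\min\{1/\rho_k,\|\sigma^k\|_\infty\}$. Assume one of the following:*

1. *$\gamma>\Gamma$, and $\tau$ is below a positive bound depending on $\gamma$ and the problem;*
2. *$\tau<1$ is arbitrary, and $\gamma$ is above a bound depending on $\tau$ and the problem.*

*Then there are $r,\delta>0$ such that, if $\Delta\le\delta$ and Step 1 chooses a point of $B_r$ satisfying (2) whenever possible, this is always possible and $(x^k,\mu^{k+1})\to(x^*,\mu^*)$. If $I_0\ne\emptyset$, then $\rho_k\to\infty$.*

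*Proof* Fix $\theta\in(\Gamma,\gamma)$ in case 1 and $\theta=\Gamma+1$ in case 2. We first derive estimates for an initial sequence of $r$-local iterations. Here $b_k=O(\log\rho_k)$. Put
$$s_k=\rho_k^2\|\sigma^k\|_\infty=\rho_k\|\mu^{k+1}-\bar\mu^k\|_\infty.$$
We claim that, for small $r$ and $k\ge2$,
$$\|d^k\|=O(s_k+\sqrt{s_k}).\tag{9}$$
For $i\notin A$ we have $\mu_i^+\le\bar\mu_i/2$, so $\rho\mu_i^+\le s$. Thus $\xi=O(s)$ in (5). Let $I=I_+\cup\{i\in I_0:\nu_i>s+\sqrt s\}$. For $i\in I$,
$$\rho|g_i(x)|=|\log(\mu_i^+/\bar\mu_i)|\le\frac{s}{\rho\min\{\mu_i^+,\bar\mu_i\}}=O(s+\sqrt s).$$
Consequently, both $G_Id$ and $Hd+G_I^T\nu_I$ are $O(s+\sqrt s+\omega\|d\|)$. Assumption 4 gives (9).

Since $N\circ P_C$ is Lipschitz, $V_{k+1}\le V_k+O(\|d^k\|)$. For $k\ge2$, item 2 of Lemma 3.1 gives
$$s_k=O\big((\rho_k/\rho_{k-1})(V_k+V_{k-1}+\log\rho_k)\big).$$
If the tests at $k+1,\dots,j$ succeed, then $s_i\le\tau^{i-k}(\rho_{k+1}/\rho_k)^2s_k$ for these indices $i$. Summing (9), we get
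$$V_{j+1}\le V_{k+1}+O\Big(\frac{\sqrt\tau}{1-\sqrt\tau}\Big(\frac{\rho_{k+1}}{\rho_{k-1}}\Big)^2(V_k+V_{k-1}+\log\rho_k)\Big).\tag{10}$$
For the given $\theta$, the constant in (10) does not depend on $\gamma$ or $\tau$.

In case 1, fix $\Theta\in(\theta,\gamma)$ and put $W_k=\max_{i\le k}V_i$. For small $\tau$, Lemma 3.1 and (10) give $W_{j+1}\le\Theta W_k+O(\log\rho_k)$ whenever $k\ge2$ and the tests at $k+1,\dots,j$ succeed. We apply this at $k=2$ and at each later index where the test fails.

In case 2, consider $j\ge k$ with $\rho_j=\rho_k$. Use item 3 of Lemma 3.1 for iterations $k$, $k+1$ and $j$. Any iterations between $k+1$ and $j$ are covered by (10), with $k+1$ in place of $k$ and penalty ratio one. Thus $V_{j+1}\le\Theta(V_k+\log\rho_k)$, where $\Theta>1$ depends on $\tau$ but not on $\gamma$. We require $\gamma>\Theta$.

Write $\rho_k=\gamma^{n_k}\rho_1$. In both cases we obtain
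$$(V_k+\log\rho_k)/\rho_k=O\big((\Theta/\gamma)^{n_k}\Delta\big).$$
This bound uses only iterations before $k$. By (4), Proposition 2.1 and induction, all iterations are well defined and $r$-local when $\Delta$ is small.

If $n_k\to\infty$, convergence follows from Lemma 3.1. Otherwise, $s_k$ eventually decreases geometrically, and (9) gives $\sum\|d^k\|<\infty$. Then $x^k\to0$, and $\mu^{k+1}\to\mu^*$ by (5) with $\xi=O(s)$. Moreover, $y^{k+1}=y^k-\rho_kg_A(x^k)$ stays bounded, which forces $I_0=\emptyset$. □

In particular, strict complementarity cannot be removed from the boundedness theorem of [1]. We now drop Assumptions 3 and 4, and set
$$\Lambda=\Gamma+\sqrt{\Gamma^2-1}.$$

**Theorem 3.4** *Suppose that Assumptions 1 and 2 hold, that the geometric rule is used, and that $\max\{\Lambda,\sqrt\gamma\}<\theta<\gamma$. Let Step 1 return any $x^k\in B_R$ with $L(x^k,\bar\mu^k,\rho_k)\le f(x^*)$, as every minimizing run does. There are $\delta,M>0$ such that $\Delta\le\delta$ implies*
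$$\|x^k-x^*\|\le M\sqrt\Delta\,(\theta/\gamma)^k\quad\text{for all }k.$$

*Proof* Consider the relative entropy
$$D(\mu)=\sum_i\big[\mu_i-\mu_i^*+\mu_i^*\log(\mu_i^*/\mu_i)\big]\ge0,$$
with $0\log0=0$. Step 2 gives $D(\mu^+)-D(\bar\mu)=\rho\,(L(x,\bar\mu,\rho)-l(x,\mu^*))$. The safeguard does not increase $D$, since $\mu^*\le m$. Therefore, if $\|x\|\le r$,
$$q(d)+2\rho D(\bar\mu^+)\le2\rho D(\bar\mu)+O(\omega\|d\|^2).\tag{11}$$

Put $E=\|w\|+[\nabla f(0)^Tz]_+$. Since $Gz\le w$, Hoffman's bound gives $\|z-u\|=O(E)$, and hence $\|y\|=O(t+E)$.

The inequality $L\le0$ implies $\rho f(x)+\sum_i\mu_i^+\le\|m\|_1$. Hence $\mu^+=O(\rho)$ and $\nabla f(0)^Td\le O(1+r\|d\|)$. The safeguard thus changes $y^+$ by $O(\log\rho)$, and
$$E^+\le E+O(r\|d\|+\log\rho).\tag{12}$$

Set $h=E+\log\rho$ and $S=t+t^++h$. As in Lemma 3.1, for small $r$ we have $\|d\|=O(S)$ and $d=u^+-u+O(h+rS)$. Moreover,
$$q(u^+-u)\ge(t^+)^2-2\Gamma tt^++t^2\ge(1-\Gamma/\theta)(t^+)^2-(\Gamma\theta-1)t^2.$$
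Since $\theta>\Lambda$, we have $\Gamma\theta-1<\theta^2(1-\Gamma/\theta)$. Choose $\alpha,\eta>0$ with $\alpha+2\eta\le1-\Gamma/\theta$ and $\Gamma\theta-1+2\eta\le\alpha\theta^2$. By (11) and Young's inequality, for small $r$,
$$(\alpha+\eta)(t^+)^2+2\rho D(\bar\mu^+)\le(\alpha\theta^2-\eta)t^2+2\rho D(\bar\mu)+K'(E^2+\log^2\rho),$$
with $K'$ independent of $r$. By (12),
$$(E^+)^2\le\theta E^2+O(r^2S^2+\log^2\rho).$$

Choose $K$ with $K'+K\theta+1\le K\theta^2$. Add $K$ times the last inequality to the preceding one, and reduce $r$ to absorb the term $O(r^2S^2)$. Since $\gamma\le\theta^2$, the quantity
$$P_k=\alpha t_k^2+KE_k^2+2\rho_kD(\bar\mu^k)/\gamma$$
satisfies $P_{k+1}\le\theta^2P_k+O(\log^2\rho_k)$.

For $\Delta\le1$, we have $P_1=O(\|y^1\|^2+\rho_1(\|y^1\|+1))=O(\Delta\rho_1^2)$. Thus $P_k=O(\theta^{2k}\Delta\rho_1^2)$ as long as the earlier iterates lie in $B_r$. This gives $(\|y^k\|+1)/\rho_k=O(\sqrt\Delta)$, so Proposition 2.1 keeps $x^k$ in $B_r$ for small $\Delta$. The estimate follows from $\|d^k\|=O(\sqrt{P_k}+\sqrt{P_{k+1}}+\log\rho_k)$. □

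**Remark 3.1** The instability is due to the lower safeguard being zero. Suppose instead that the multipliers are bounded below so that $\|y^k\|=o(\rho_k)$, for instance by a positive constant as in [8]. Under Assumptions 1–3, item 2 of Lemma 3.1 can be applied at each local iteration with $z^k$ reset to zero. It gives $\|x^k-x^*\|=O((\|y^k\|+b_k)/\rho_k)$. With the geometric rule, this tends to zero for every $\gamma>1$.

## 4 Illustrative Examples

In this section $m_i=1$, and the subproblems are minimized globally over $\mathbb R^2$. For $a>1$, let
$$f(x)=\tfrac12q(x),\qquad q(x)=x_1^2+2ax_1x_2+x_2^2,\qquad g_1(x)=-x_1,\qquad g_2(x)=-x_2.$$
The only KKT pair is $(x^*,\mu^*)=(0,0)$, and $x^*$ is the global minimizer. The active gradients are linearly independent, $C=\mathbb R^2_+$, and Assumptions 1–4 hold.

The entries of $H$ lie in $[1,a]$, so $u^THv\le a\|u\|_1\|v\|_1\le aN(u)N(v)$ on $C$. Equality holds for the two coordinate vectors, so $\Gamma=a$. Global minimizers of $L$ exist because
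$$q(x)\ge\tfrac12\|x\|^2-2a^2\|[-x]_+\|^2.\tag{13}$$

**Example 4.1** *For $\gamma\le a$, either rule, any $\tau$ and $\rho_1$, and every positive $\bar\mu^1$ sufficiently close to $\mu^*$, the sequence $\{x^k\}$ has no feasible limit point. If $\gamma<a$, then $\|x^k\|\to\infty$.*

The vector $d=\rho x$ minimizes
$$\tfrac12q(d)+\rho\,(e^{-y_1-d_1}+e^{-y_2-d_2}).$$
Put $Y=\|y\|_\infty$, $\ell=\log(2\rho)$ and $c_0=\sqrt{2/(a^2-1)}$. Suppose $Y\ge2(\ell+c_0)$, with $Y=y_1$ by symmetry. Comparison with $(Y-\ell)(-1,a)$ gives
$$q(d)\le2-(a^2-1)(Y-\ell)^2<0.$$
Thus $d_j<0<d_i$ for some ordering $\{i,j\}=\{1,2\}$. Write $X=-d_j$. The identity $q(d)=(d_i-aX)^2-(a^2-1)X^2$ gives $X\ge Y-\ell-c_0$. Stationarity gives $d_i-aX=\rho\mu_i^+>0$. Therefore
$$Y^+\ge y_i+d_i\ge aX\ge a(Y-\ell-c_0).$$

Let $\Sigma=\sum_{k\ge1}a^{1-k}(\ell_1+(k-1)\log\gamma+c_0)$. If $Y_1\ge3\Sigma$, induction yields
$$Y_k\ge2\Sigma a^{k-1}\ge2(\ell_k+c_0),\qquad X_k\ge\Sigma a^{k-1},$$
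for any $\gamma>1$. Hence
$$\max_ig_i(x^k)=X_k/\rho_k\ge(\Sigma/\rho_1)(a/\gamma)^{k-1},$$
which proves the assertion.

This does not contradict the global theorem of [1], which concerns feasible limit points. It contrasts with the safeguarded quadratic method, whose limit points are global solutions when the problem is feasible and the subproblems are solved globally [16].

**Example 4.2** *The restriction on $\tau$ in case 1 of Theorem 3.3 is needed.* Use the same problem with $Y_1\ge3\Sigma$, the adaptive rule, $a<\gamma<a^2$ and $\tau>1/\gamma$.

Suppose that $x^k\to0$. Then $\mu^{k+1}=Hx^k\to0$, so the safeguard is eventually inactive. In the notation above,
$$0\le y_j^{k+1}=y_j^k-X_k\le Y_k-X_k\le\ell_k+c_0=O(k).$$
Since $X_k$ grows exponentially, the negative coordinate eventually alternates, and $y_i^k=O(k)$. Moreover, $\rho_k\mu_i^{k+1}\le\rho_ke^{-aX_k}\to0$. Consequently,
$$d_i^k=aX_k+o(1),\qquad\rho_k\mu_j^{k+1}=(a^2-1)X_k+o(1),\qquad X_{k+1}/X_k\to a.$$
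It follows that
$$\|\sigma^k\|_\infty\sim\frac{a^2-1}{\rho_k}\max\Big\{\frac{X_k}{\rho_k},\frac{X_{k-1}}{\rho_{k-1}}\Big\}.$$

If $\rho_k=\gamma\rho_{k-1}$ and $k$ is large, the second entry is the maximum. Then $\|\sigma^k\|_\infty\le(1/\gamma+o(1))\|\sigma^{k-1}\|_\infty$, and the test succeeds. Thus the penalty is eventually never increased twice in a row. This gives $\rho_k=O(\gamma^{k/2})$ and $X_k/\rho_k\to\infty$, a contradiction.

For instance, with $\tau=0.5$ and $\gamma=10$, convergence fails for every $a>\sqrt{10}$.

**Example 4.3** *The constant $\Lambda$ in Theorem 3.4 is sharp for every $\Gamma=a>1$.* Given $\gamma<\Lambda$, choose $\max\{a,\gamma\}<\lambda<\Lambda$ and put $\beta=(\lambda+1/\lambda)/2\in(1,a)$. Add the redundant constraint
$$g_3(x)=-\tfrac12(x_1^2+2\beta x_1x_2+x_2^2)\le0.$$
Assumptions 1 and 2 still hold with $\mu^*=0$, and $\Gamma$ is unchanged.

Consider iterations with $\rho\to\infty$, $y_1=Y\ge\rho^{3/4}$ and $y_2,y_3\le\log\rho$. Write $x=(Y/\rho)\zeta$ and $P=Y^2/\rho$. Then $\zeta$ minimizes
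$$\tfrac12q(\zeta)+P^{-1}\big(e^{-Y(1+\zeta_1)}+e^{-y_2-Y\zeta_2}+e^{-y_3+Pg_3(\zeta)}\big).$$
Here $\sqrt\rho\le P\le Y^2$, $y_2=o(Y)$ and $y_3=o(P)$. The value at $(-1,\lambda)$ is at most $\frac12q(-1,\lambda)+3/P$. Together with (13), this shows that the minimizers are bounded and that their limit points satisfy
$$\zeta_1\ge-1,\qquad\zeta_2\ge0,\qquad g_3(\zeta)\le0,\qquad q(\zeta)\le q(-1,\lambda)=-2(a-\beta)\lambda.$$
Such a point has the form $s(-1,\lambda')$, with $0<s\le1$ and $\lambda'\notin(1/\lambda,\lambda)$. For $\lambda'\le1/\lambda$ we have $q(-1,\lambda')\ge-2(a-\beta)/\lambda$. For $\lambda'\ge\lambda>a$, the function $q(-1,\lambda')$ is strictly increasing. Hence $\zeta\to(-1,\lambda)$.

The stationarity equations are
$$\tfrac\rho Y\mu_1^+=\zeta_1+a\zeta_2-\mu_3^+(\zeta_1+\beta\zeta_2),\qquad\tfrac\rho Y\mu_2^+=a\zeta_1+\zeta_2-\mu_3^+(\beta\zeta_1+\zeta_2).$$
The left side of the second tends to zero, so $\mu_3^+\to(\lambda-a)/(\lambda-\beta)\in(0,1)$. The right side of the first then has a positive limit. Thus, for large $\rho$,
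$$y_1^+,y_3^+\le\log\rho,\qquad y_2^+=(\lambda+o(1))Y.$$
The configuration repeats with the first two indices exchanged, and $Y/\rho$ is multiplied by at least a fixed number greater than one.

Starting from $\bar\mu^1=(e^{-\rho_1^{3/4}},1/\rho_1,1/\rho_1)$ with $\rho_1$ large, we obtain $\|x^k\|\to\infty$, although $\Delta$ is arbitrarily small. The norms grow by a bounded factor at each step. Hence minimizing runs over $B_R$ also reach a distance from $x^*$ that is independent of $\rho_1$.

## 5 Perspectives

Several cases remain open. At $\gamma=\Gamma$, Example 4.1 shows that convergence can fail, but we have no general criterion. For nonunique multipliers, $\Lambda$ is the best bound in terms of $\Gamma$, but the threshold of an individual problem may be smaller. For a prescribed $\tau>0$, Theorem 3.3 and Example 4.2 do not determine the exact set of admissible factors.

The instability theorem uses minimization over a ball. A solver that selects other stationary points may behave differently, although Theorem 3.1 covers any such selection near $x^*$ when $\gamma>\Gamma$.

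## 6 Conclusions

Under second-order sufficiency and uniqueness of the multiplier, the exponential method with a geometric penalty has a sharp local stability threshold: the Cauchy–Schwarz constant $\Gamma$ of the Hessian of the Lagrangian on the critical cone. Without a constraint qualification, the best bound in terms of $\Gamma$ for minimizing runs is $\Gamma+\sqrt{\Gamma^2-1}$. Both equal one exactly when the Hessian is positive semidefinite on the span of the critical cone. Since $\Gamma$ is unbounded already for quadratic programs in two variables, no fixed growth factor serves all problems, in contrast with the quadratic penalty.
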